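# A polylogarithmic approximation for relaxed minimum toll booth problems on two-way networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum toll booth problem asks for the fewest tolled links that turn a system optimal flow into a user equilibrium. This paper gives two randomized algorithms that come within a factor $(\log(mW)/\varepsilon)^{O(1)}$ of the minimum, where $m$ is the number of links and $W$ is the ratio of the longest to the shortest link time. Both enforce equilibrium up to a tolerance $\varepsilon$ and run in time quasi-polynomial in $mW/\varepsilon$. Both assume that links have short return paths with bounded overlap, as on two-way streets with comparable times in the two directions. The first allows any number of origin-destination pairs, provided that a booth may charge or credit an amount that depends on the trip's origin. The second uses ordinary nonnegative tolls for a single origin, and is compared with the best scheme whose revenue is at most a constant multiple of total travel time. A polylogarithmic bicriteria approximation for undirected length-bounded multicut follows, also in quasi-polynomial time.

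**Keywords** Congestion pricing · Toll booth location · Approximation algorithms · Length-bounded cuts

## 1 Introduction

Marginal cost pricing makes selfish travelers use a road network efficiently, but it places a charge on every congested link. Since collection facilities are expensive, Hearn and Ramana [9] proposed to seek the same flow with as few of them as possible. This is the minimum toll booth problem (MINTB).

Bai, Hearn and Lawphongpanich [2] develop a slope scaling heuristic for MINTB and test it on street grids and real networks. They also find that the linear and Lagrangian relaxations give poor lower bounds, so the quality of a solution to a large instance remains unknown. Bai and Rubin [3] give an exact method based on Benders cuts. Harks et al. [8] prove APX-hardness for general target flows and give first approximation results. Basu et al. [5] show that a ratio below 1.1377 is NP-hard for one origin-destination (OD) pair, and solve that case exactly on series-parallel networks. They list approximation with many OD-pairs as open.

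The same difficulty appears in length-bounded cut, where edges are deleted so as to destroy all short paths between two terminals. For unit lengths, Baier et al. [4] obtain ratios $O(n^{2/3})$ and $O(\sqrt m)$ on graphs with $n$ nodes, and show that the path relaxation has a polynomial integrality gap. Lee [10] excludes constant ratios under the Unique Games Conjecture, even when the length bound is relaxed. For the version with many terminal pairs, Etgar et al. [7] give exact algorithms when both treewidth and lengths are bounded.

This paper proves polylogarithmic guarantees on two-way networks of arbitrary topology, with equilibrium enforced up to a tolerance. The main result, Theorem 1, has a ratio independent of the number of OD-pairs. It lets the price at a booth depend on the trip's origin, a form of electronic tolling studied by Zangui et al. [14], and lets that price be negative. Theorem 2 treats ordinary nonnegative tolls for one origin under a bound on revenue. No earlier polylogarithmic guarantee appears to have been published for these problems or for bicriteria length-bounded cut on general undirected graphs.

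The algorithms solve a relaxation of Sherali–Adams type [13], which describes random node potentials through their marginals on small sets. The mean potentials are feasible but may toll every link. The new ingredient is a procedure that concentrates these many small tolls on few links while losing only a factor close to one at each length scale. It uses the exponential random shifts of Miller et al. [12]. The extension to many origins uses partitions of unity in the spirit of Lee and Naor [11].

Section 2 defines the problems and states the results. Section 3 gives the relaxation and Sect. 4 the rounding procedure. Section 5 derives the algorithms, and Sect. 6 describes what remains open.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ have $m$ arcs and no isolated nodes. Travelers are divided into at most $m^2$ classes $k$, each with a single origin. The natural choice is one class per origin. A target flow $\bar v=\sum_k x^k$ is given, normally the system optimum. Class $k$ *uses* arc $a$ if $x^k_a>0$.

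Let $s_a>0$ be the rational travel time on $a$ at $\bar v$, and put $W=\max_a s_a/\min_a s_a$ and $S=s^T\bar v$. For node potentials $\rho$ and an arc $a=(i,j)$, write $\nabla\rho_a=\rho(j)-\rho(i)$.

Prices $\beta^k\in\mathbb R^{\mathcal A}$ are *$\varepsilon$-valid* if there are potentials $\rho^k$ with

$$
\begin{aligned}
\nabla\rho^k_a&\le(1+\varepsilon)s_a+\beta^k_a &&\text{for all }a,k,\\
\nabla\rho^k_a&\ge(1-\varepsilon)s_a+\beta^k_a &&\text{if class }k\text{ uses }a.
\end{aligned}\tag{1}
$$

By summing (1) along routes, a traveler who switches from a prescribed route to another gains at most $\varepsilon$ times the sum of their travel times. Thus $0$-valid prices make $\bar v$ an exact equilibrium.

An arc has a *booth* if $\beta^k_a\ne0$ for some $k$. Let OPT be the fewest booths among $0$-valid prices. The formulation in [2,9] also requires one common nonnegative vector $\beta$, so its optimum is at least OPT.

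The network is *$\kappa$-reversible*, for $\kappa\ge1$, if each arc $a=(i,j)$ can be assigned a return path from $j$ to $i$ of time at most $\kappa s_a$, with no arc lying on more than $\kappa$ return paths. A two-way network qualifies when opposite travel times differ by a factor at most $\kappa$.

Fix $0<\varepsilon\le1/2$. Let $M$ be the larger of $\lceil mW\kappa/\varepsilon\rceil$ and a sufficiently large absolute constant. Below, *quasi-polynomial time* means expected time $M^{O(\log M/\log\log M)}$ times a polynomial in the input length.

**Theorem 1** *On a $\kappa$-reversible network, a randomized quasi-polynomial time algorithm finds $\varepsilon$-valid prices whose expected number of booths is at most $(\kappa\log(mW)/\varepsilon)^{O(1)}\,\mathrm{OPT}$. The prices may depend on the class and may be negative.*

For a common toll vector $\beta\ge0$, departure from equilibrium is usually measured by

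$$\operatorname{gap}(\beta)=(s+\beta)^T\bar v-\min_{v\text{ feasible}}(s+\beta)^Tv .$$

This quantity also underlies the relaxed toll sets of [1].

**Theorem 2** *Suppose the network is $\kappa$-reversible and has one origin. Suppose some $0$-valid nonnegative toll has revenue $\beta^T\bar v\le\kappa S$, and let $\mathrm{OPT}^+$ be the fewest booths among such tolls. With probability at least $1/2$, a quasi-polynomial time algorithm finds $\beta\ge0$ with $\operatorname{gap}(\beta)\le\varepsilon S$ and at most $(\kappa\log(mW)/\varepsilon)^{O(1)}\,\mathrm{OPT}^+$ booths.*

For the quartic travel times of [2], marginal cost tolls at the system optimum satisfy the revenue condition whenever $\kappa\ge4$. Whether zero prices are $0$-valid can be checked in polynomial time, so both optima are assumed to be at least one.

## 3 A lifted relaxation

Consider finitely many variables, each with finitely many values. An *$r$-local distribution* assigns a joint law to every set of at most $r$ variables, consistently under marginalization. Write $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ for expectations and probabilities under these laws. An event holds *surely* if its $\tilde{\mathbb P}$-probability is one. The symbols $\mathbb E$ and $\mathbb P$ refer to the algorithm's own random choices.

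Scale time so that $\min_a s_a=M^2$, and put

$$L=M^4,\qquad Q=M^{10},\qquad \ell=\lceil\log_2Q\rceil,\qquad t_a=\lceil\kappa s_a\rceil .$$

For each arc $a=(i,j)$, create a chain of points $i=p_{a,0},p_{a,1},\dots,p_{a,t_a}$. Its last point, denoted $\hat a$, represents arrival at $j$ just before any payment. Let $\mathcal P$ consist of the nodes and the new points, so that $|\mathcal P|\le3M^3$.

The variables are $\pi^k(p)$ and $D(p,p')$ for all classes and points, with values in $\{0,\dots,L\}$. The relaxation is

$$\text{LIFT:}\qquad \min\ \sum_{a=(i,j)}\tilde{\mathbb P}\,[D(\hat a,j)>0]$$

over all $r$-local distributions under which the following hold surely:

1. $D$ is a pseudometric, and $|\pi^k(p)-\pi^k(p')|\le D(p,p')$ for every $k$.
2. Consecutive points of a chain have $D\le1$.
3. For $a=(i,j)$, the difference $\pi^k(\hat a)-\pi^k(i)$ is at most $\lceil s_a\rceil$. It is at least $\lfloor s_a\rfloor$ if class $k$ uses $a$.

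Here $r=O(\ell/\log\ell)$ is the value required by Theorem 3 below, and $r\ge8$. LIFT is a linear program of size $Q^{O(r)}$.

For one origin, the class index is dropped. The program LIFT$^+$ further requires that $\pi(j)\ge\pi(\hat a)$ surely on used arcs, and that

$$\sum_{a=(i,j)}\bar v_a\,\tilde{\mathbb E}[\pi(j)-\pi(\hat a)]\le2\kappa S.\tag{2}$$

**Lemma 1** *The value of LIFT is at most $(1+\kappa)\mathrm{OPT}$. Under the assumptions of Theorem 2, the value of LIFT$^+$ is at most $(1+\kappa)\mathrm{OPT}^+$.*

*Proof* Take optimal prices and their potentials. For each class, sort the potential values and shrink every gap larger than $\max_a s_a$ to that size. An arc without a booth can cross such a gap only if it points downward and is unused by the class. Its constraints therefore remain satisfied, and the prices at the booths can be reset. For nonnegative tolls, the new tolls $(\nabla\rho_a-s_a)^+$ are still $0$-valid and are no larger than before.

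The potentials now span at most $M^3$. Round them down to obtain $\pi^k$ on the nodes. Let $w^k_a$ be the projection of $\nabla\pi^k_a$ onto $[\lfloor s_a\rfloor,\lceil s_a\rceil]$ if $k$ uses $a$, and onto $[-t_a,\lceil s_a\rceil]$ otherwise. Along the chain of $a=(i,j)$, move from $\pi^k(i)$ to $\pi^k(i)+w^k_a$ in integer steps of size at most one. Translate all values into $\{0,\dots,L\}$, and set $D(p,p')=\max_k|\pi^k(p)-\pi^k(p')|$. This assignment satisfies conditions 1–3.

If neither $a$ nor its return path has a booth, then $w_a^k=\nabla\pi^k_a$ for all $k$, and $D(\hat a,j)=0$. Each booth therefore accounts for at most $1+\kappa$ terms of the objective.

With nonnegative tolls, a used arc has $0\le\pi(j)-\pi(\hat a)\le\beta_a+1$. The additional constraints of LIFT$^+$ follow. □

## 4 A slope splitting procedure

This section concerns local distributions only and does not involve the network.

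**Theorem 3** *Let $\mathcal Y$ be a set of at most $Q$ variables with values in $\{0,\dots,\Lambda\}$, where $1\le\Lambda<Q$, and let $1/Q\le\eta\le1$. There is $r=O(\ell/\log\ell)$ such that, given an $r$-local distribution, one can sample in expected time $Q^{O(r)}$ a map $\Phi:\mathcal Y\to\mathbb Z$ satisfying the following for all $Y,Y'\in\mathcal Y$.*

*(a) $|\Phi(Y)-\tilde{\mathbb E}Y|\le\eta\Lambda+1$.*

*(b) If $|Y'-Y|\le1$ surely, then $|\Phi(Y')-\Phi(Y)|\le2$.*

*(c) $\mathbb E(\Phi(Y')-\Phi(Y))^+\le\tilde{\mathbb E}(Y'-Y)^++\eta\,\tilde{\mathbb E}|Y'-Y|$.*

*(d) $\mathbb P[\Phi(Y')\ne\Phi(Y)]\le O(\ell^{12}/\eta^5)\,\tilde{\mathbb P}[Y'\ne Y]+4/Q$.*

The mean $Y\mapsto\tilde{\mathbb E}Y$ satisfies (a)–(c). To obtain (d), the procedure splits the mean into a *near* part, which has small amplitude, and a *far* part, which barely responds to unit steps. The far part can then be made flat on most of its range and steep on the rest without violating (b).

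Set

$$\lambda=\frac{\eta}{20\ell},\qquad B=\Big\lceil\frac{12}{\lambda}\ln\frac{Q^2}{\lambda}\Big\rceil=O(\ell^2/\eta),\qquad \tau_h=B^{h-3}.$$

Let $H$ be the least integer with $B^H>\Lambda$, and let $J$ be the least integer with $2^H(2/B)^J\le1/Q$. Since $B\ge240\ell$, both are at most $\ell$ and both are $O(\ell/\log\ell)$. Any $r\ge H+J+2$ will suffice.

### 4.1 Splitting a slope

An *$h$-cell* is an interval $[iB^h,(i+1)B^h)\subseteq[0,B^H)$ with $i$ an integer. For $h\ge1$, it has $B$ *subcells*, which are $(h-1)$-cells.

A *slope* is a function $g$ on $[0,B^H)$, constant on $0$-cells, that may depend on the values of some variables called pivots. Define

$$f_g(Y)=\tilde{\mathbb E}\int_0^Y g,\qquad a_g(Y)=\tilde{\mathbb E}\max\{|g(Y-\tfrac12)|,\,|g(Y+\tfrac12)|\},$$

where $g=0$ outside its domain. If $|Y'-Y|\le1$ surely, then $|f_g(Y')-f_g(Y)|\le a_g(Y)$.

A slope has *type $(h,b)$* if the following hold for all values of its pivots.

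- If $h\ge1$, then on each $h$-cell $I$ it equals a constant $\gamma_I$ on the *live* subcells and vanishes on the others. At most $5(J-b)$ subcells of $I$ are not live.
- If $h<H$, its integral over each $(h+1)$-cell is zero.

The constant slope $1$ has type $(H,J)$.

Let $g$ have type $(h,b)$ with $h,b\ge1$, and let $Z\in\mathcal Y$ be a new pivot. Fix the values of all pivots and an $h$-cell $I$. The live subcells of $I$ strictly to the left of the $(h-1)$-cell containing $Z$ form one *run*, and those strictly to its right form another.

The *window* of $I$ consists of the first and last members of each nonempty run, together with the subcell containing $Z$ if it is a live subcell of $I$. Let $w\le5$ be the number of window subcells. Let $w'$ be the number of other live subcells, so that $w'\ge B-5J\ge B/2$.

In every run with at least two members, put $q=|\gamma_I|$ on the first and $q=-|\gamma_I|$ on the last. Put $q=0$ elsewhere. Define

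$$
(g^{\rm n},g^{\rm f})=
\begin{cases}
(\gamma_I+\lambda q,\ 0)&\text{on the window},\\
(-w\gamma_I/w',\ \gamma_I+w\gamma_I/w')&\text{on the other live subcells},\\
(0,0)&\text{elsewhere}.
\end{cases}
$$

Then $g^{\rm n}+g^{\rm f}=g+\lambda q$, and both $q$ and $g^{\rm n}$ integrate to zero over every $h$-cell. Hence $g^{\rm n}$ has type $(h-1,b)$, with all subcells live, and $g^{\rm f}$ has type $(h,b-1)$. Since $w/w'\le\lambda$, the following hold pointwise, for either sign $\sigma=\pm1$:

$$
\begin{gathered}
|g^{\rm n}|,\ |g^{\rm f}|\le(1+\lambda)|g|,\qquad |g^{\rm n}|+|g^{\rm f}|\le(1+2\lambda)|g|,\\
(\sigma g^{\rm n})^++(\sigma g^{\rm f})^+\le(\sigma g)^++\lambda|g|.
\end{gathered}\tag{3}
$$

The primitive $\int_0^y q$ is nonnegative and vanishes at $y=Z$. It equals $|\gamma_I|B^{h-1}$ on the closure of each live subcell of $I$ outside the window. The *penalty* $P_Z=f_q$ therefore satisfies

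$$P_Z(Y)\ge0,\qquad P_Y(Y)=0,\qquad a_{g^{\rm f}}(Y)\le 2P_Z(Y)/B^{h-1}.\tag{4}$$

### 4.2 The procedure

The two parts are recombined by a random staircase. Draw $U$ uniformly from $[0,\tau_h)$. Let $\chi(t)=1$ if $(t+U)\bmod\tau_h<\tau_h/B$, and $\chi(t)=0$ otherwise. Put

$$\operatorname{mix}(y,z)=y+\int_0^{z-y}\chi(t)\,dt .$$

This function is nondecreasing in each argument, and $\operatorname{mix}(y+c,z+c)=\operatorname{mix}(y,z)+c$. Its expectation is $(1-1/B)y+z/B$, and it always lies within $\tau_{h-1}$ of that value.

Let $\psi(t)=\min\{1,t^+\}$. When the arguments change by $\Delta y$ and $\Delta z$,

$$\Delta\operatorname{mix}\le\max\{\Delta y,\Delta z\},\tag{5}$$

$$\mathbb E(\Delta\operatorname{mix})^+\le(1-1/B)(\Delta y)^++(\Delta z)^+/B,\tag{6}$$

$$\mathbb E\,\psi(\Delta\operatorname{mix})\le\psi(\Delta y)+\psi(\Delta z)/B+(\Delta z)^+/\tau_h .\tag{7}$$

Inequality (5) follows from monotonicity and the translation identity. For (6) and (7), change one argument at a time and use subadditivity of $t^+$ and $\psi$. Inequality (6) then follows from monotonicity and the formula for the expectation. For (7), mix is $1$-Lipschitz in each argument, and an interval of length $\Delta z>0$ meets the support of $\chi$ with probability at most $1/B+\Delta z/\tau_h$.

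**Procedure** $\mathrm{SPLIT}(g,h,b)$, for a slope $g$ of type $(h,b)$

*Step 0:* If $h=0$ or $b=0$, return $F=f_g$.

*Step 1:* For each $Z\in\mathcal Y$, split $g$ with pivot $Z$. Using independent randomness, compute

$$F_Z^{\rm n}=\mathrm{SPLIT}\Big(\frac{g^{\rm n}}{1-1/B},\,h-1,\,b\Big),\qquad F_Z^{\rm f}=\mathrm{SPLIT}(Bg^{\rm f},\,h,\,b-1),$$

and put $F_Z(Y)=\operatorname{mix}(F^{\rm n}_Z(Y),F^{\rm f}_Z(Y))$, with one staircase for all $Y$.

*Step 2:* For each $Z$, draw an independent exponential variable of mean $6\tau_{h-1}/\lambda$. Let $\xi_Z$ be the smaller of this variable and $\tau_h/2$.

*Step 3:* Return $F(Y)=\min_Z\{F_Z(Y)-\xi_Z\}$.

Starting from $\mathrm{SPLIT}(1,H,J)$, there are $Q^{O(H+J)}$ calls, and each involves at most $H+J$ pivots.

### 4.3 Analysis

Fix $Y$ and $Y'$, and write $\Delta F=F(Y')-F(Y)$. Let $[Y,Y']$ denote the interval between them, and let $\sigma$ be the sign of $Y'-Y$. Let $I_h$ be the union of the $(h+1)$-cells containing $Y$ and $Y'$, with $I_H=[0,B^H)$. Define

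$$V(g)=\tilde{\mathbb E}\int_{[Y,Y']}|g|,\qquad V^+(g)=\tilde{\mathbb E}\int_{[Y,Y']}(\sigma g)^+,$$

$$\Gamma_h(g)=\tilde{\mathbb E}\Big[\mathbf 1_{Y\ne Y'}\int_{I_h}|g|\Big],\qquad \Gamma(g)=\sum_{h=0}^H\frac{\Gamma_h(g)}{\tau_h}.$$

**Lemma 2** *Let $F=\mathrm{SPLIT}(g,h,b)$, $d=h+b$ and $\theta=e^{5\lambda}$. For all $Y,Y'$:*

*(i) $|F(Y)-f_g(Y)|\le\tau_h$.*

*(ii) If $|Y'-Y|\le1$ surely, then $\Delta F\le\theta^d\max\{1,a_g(Y)\}$.*

*(iii) $\mathbb E(\Delta F)^+\le\theta^d\,(V^+(g)+d\lambda V(g))$.*

*(iv) $\mathbb E(\Delta F)^+\le\theta^d\,\Gamma_h(g)$.*

*(v) $\mathbb E\,\psi(\Delta F)\le\theta^d\,\big(2B(d+1)\Gamma(g)+2^h(2/B)^b\big)$.*

*Proof* Use induction on $d$. In Step 0, claims (i)–(iii) are immediate. Claim (iv) holds because complete $(h+1)$-cells between $Y$ and $Y'$ contribute nothing to $\int_Y^{Y'}g$. Claim (v) follows from $\psi\le1$ if $b=0$, and from (iv) and $\tau_0\le1$ if $h=0$.

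Now let $h,b\ge1$. The errors of the staircase and of the two recursive calls give

$$|F_Z(Y)-f_g(Y)-\lambda P_Z(Y)|\le\tau_{h-1}+\tau_{h-1}+\tau_h/B=3\tau_{h-1}.\tag{8}$$

Taking $Z=Y$ shows that $F(Y)\le f_g(Y)+3\tau_{h-1}$. Since penalties are nonnegative, $F(Y)\ge f_g(Y)-3\tau_{h-1}-\tau_h/2$. This proves (i).

Let $C$ be the set of pivots $Z$ for which $\lambda P_Z(Y)-\xi_Z$ is within $6\tau_{h-1}$ of its minimum. By (8), the minimizer in Step 3 at $Y$ belongs to $C$. Thus

$$\Delta F\le\max_{Z\in C}\Delta F_Z.\tag{9}$$

Comparison with the pivot $Y$ shows that each $Z\in C$ has $\lambda P_Z(Y)\le\tau_h/2+6\tau_{h-1}\le\tau_h$. By (4), its far call has

$$a_{Bg^{\rm f}}(Y)\le\frac{2B\tau_h}{\lambda B^{h-1}}=\frac2{\lambda B}\le1 .$$

By (3) and $(1-1/B)^{-1}\le e^\lambda$, the corresponding quantity for its near call is at most $e^{2\lambda}a_g(Y)$. Now (5) and (9) give (ii).

Without truncation of the shifts, Lemma 4 in the Appendix would give $\mathbb E|C|\le e^\lambda$. Each shift is truncated with probability $e^{-\lambda B/12}\le\lambda/Q^2$, and $|C|\le Q$. Hence $\mathbb E|C|\le e^\lambda+\lambda\le e^{2\lambda}$.

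The set $C$ depends only on the shifts of Step 2, so it is independent of the functions $F_Z$. For every nonnegative nondecreasing $\phi$, (9) therefore yields

$$\mathbb E\,\phi(\Delta F)\le e^{2\lambda}\max_Z\mathbb E\,\phi(\Delta F_Z).\tag{10}$$

The weights in (6) cancel the factors by which the slopes were multiplied in Step 1. By induction and (3),

$$\mathbb E(\Delta F_Z)^+\le\theta^{d-1}\big(V^+(g)+\lambda V(g)+(d-1)\lambda(1+2\lambda)V(g)\big).$$

Likewise, since $\Gamma_{h-1}\le\Gamma_h$,

$$\mathbb E(\Delta F_Z)^+\le\theta^{d-1}\big(\Gamma_{h-1}(g^{\rm n})+\Gamma_h(g^{\rm f})\big)\le\theta^{d-1}(1+2\lambda)\Gamma_h(g).$$

With (10), these prove (iii) and (iv).

For (v), apply (7) to $F_Z$. By (3),

$$\Gamma\Big(\frac{g^{\rm n}}{1-1/B}\Big)+\frac1B\,\Gamma(Bg^{\rm f})\le e^{3\lambda}\Gamma(g).$$

Also $2^{h-1}(2/B)^b+B^{-1}2^h(2/B)^{b-1}=2^h(2/B)^b$. By induction, the first two terms of (7) have total expectation at most

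$$\theta^{d-1}\big(2Bd\,e^{3\lambda}\Gamma(g)+2^h(2/B)^b\big).$$

By (iv) for the far call, the third has expectation at most $\theta^{d-1}\Gamma_h(Bg^{\rm f})/\tau_h\le\theta^{d-1}\,2B\,\Gamma(g)$. Adding these bounds and applying (10) proves (v). □

*Proof of Theorem 3* Let $F=\mathrm{SPLIT}(1,H,J)$, and put $\Phi(Y)=\lfloor F(Y)+U\rfloor$ for one uniform $U\in[0,1)$. At this call $d\le2\ell$, so $\theta^d\le e^{\eta/2}<2$ and $d\lambda\le\eta/10$.

Part (a) follows from (i), since $\tau_H\le\Lambda/B^2\le\eta\Lambda$. Part (b) follows from (ii), applied in both orders. Averaging over $U$ gives

$$\mathbb E(\Delta\Phi)^+=\mathbb E(\Delta F)^+,\qquad \mathbb P[\Delta\Phi>0]=\mathbb E\,\psi(\Delta F).$$

Part (c) follows from (iii), because $e^{\eta/2}(1+\eta/10)\le1+\eta$. Finally, $\Gamma(1)\le2(H+1)B^4\,\tilde{\mathbb P}[Y\ne Y']$. Thus (v), applied in both orders, gives (d) with factor $O(\ell^2B^5)$.

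The real random numbers can be generated digit by digit until the final integer parts are determined. □

## 5 Locating the toll booths

### 5.1 Any number of classes

Applying Theorem 3 to each class separately would give each class its own booths. Instead, the theorem is applied to the common distances $D$, in order to assign every point a distribution over nearby reference points at each scale. The potentials of all classes are then computed from these assignments.

Fix an optimal solution of LIFT. Put $\eta=\varepsilon/(4\kappa)$ and $\delta=c_0\eta/\ell^3$, where $c_0>0$ is a small absolute constant. Let $T_h=2^h\lceil40\ell/\delta\rceil$, and let $I$ be the least index with $T_I\ge2L$. Then $1\le I\le\ell$. Define

$$d_h(z,p)=\big(\tilde{\mathbb E}\min\{D(z,p),2T_h\}^2\big)^{1/2}.$$

Call $p$ and $p'$ *adjacent* if $D(p,p')\le1$ surely.

**Lemma 3** *For each $0\le h<I$, one can sample in quasi-polynomial time probability vectors $\varphi_h(p)$ on $\mathcal P$, for all $p\in\mathcal P$, with the following properties.*

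*(a) Every $z$ in the support of $\varphi_h(p)$ has $d_h(z,p)\le\delta T_h$.*

*(b) If $p,p'$ are adjacent, then $\|\varphi_h(p)-\varphi_h(p')\|_1\le1280\,\ell^2/(\delta T_h)$.*

*(c) $\mathbb P[\varphi_h(p)\ne\varphi_h(p')]\le(\ell/\delta)^{O(1)}\,\tilde{\mathbb P}[D(p,p')>0]+32\ell/Q$.*

*Proof* Write $T=T_h$ and $u=\delta T/(20\ell)\ge2$. Take $N=\lceil16/\delta^2\rceil$ independent copies $D^1,\dots,D^N$ of the local distribution, and define

$$X(z,p)=\Big(\frac1N\sum_{n=1}^N\min\{D^n(z,p),2T\}^2\Big)^{1/2},\qquad R(z,p)=\lfloor X(z,p)\rfloor .$$

The variables $R(z,p)$ have an $r$-local distribution, which can be computed by convolution. Let $\mu(z,p)=\tilde{\mathbb E}R(z,p)$, so that $\mu(p,p)=0$.

The variable $X^2$ has mean $d_h^2$ and variance at most $4T^2d_h^2/N$. When $d_h>0$, this gives $\tilde{\mathbb E}|X-d_h|\le\tilde{\mathbb E}|X^2-d_h^2|/d_h\le2T/\sqrt N$. Hence

$$d_h(z,p)\le\mu(z,p)+1+\delta T/2.\tag{11}$$

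If $p,p'$ are adjacent, then $|R(z,p)-R(z,p')|\le1$ surely. For arbitrary $p,p'$, the two variables differ with probability at most $N\,\tilde{\mathbb P}[D(p,p')>0]$.

Draw independent exponential shifts $\xi_z$ of mean $3u$. Let $C(p)$ consist of the points $z$ for which $\mu(z,p)-\xi_z$ is within $3u$ of its minimum. By Lemma 4 and a union bound, with probability at least $1/2$ all shifts are at most $6\ell u$ and all sets $C(p)$ have at most $4\ell$ members. Repeat until this happens, and then fix the shifts.

Apply Theorem 3 to the variables $R(z,p)$, with range $2T$ and accuracy parameter $\delta/(80\ell)$. Then $|\Phi(R(z,p))-\mu(z,p)|\le u$. Put

$$G(z,p)=\Phi(R(z,p))-\xi_z,\qquad w_z(p)=\Big(u-G(z,p)+\min_{z'}G(z',p)\Big)^+ .$$

The vector $w(p)$ is supported in $C(p)$ and has sum at least $u$. Normalize it to obtain $\varphi_h(p)$.

Comparison with $z=p$ shows that every $z\in C(p)$ has $\mu(z,p)\le9\ell u$. Thus (11) gives (a).

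For adjacent points, each weight changes by at most $4$, and at most $8\ell$ weights are nonzero at either point. The normalized vectors therefore differ by at most $64\ell/u$, which is (b).

Finally, $\varphi_h(p)=\varphi_h(p')$ whenever $\Phi(R(z,p))=\Phi(R(z,p'))$ for all $z\in C(p)\cup C(p')$. These sets were fixed before $\Phi$ was drawn, so Theorem 3(d) gives (c). □

*Proof of Theorem 1* Let $[y]_T$ denote the projection of $y$ onto $[-T,T]$. Fix any point $z_I$, and define

$$A^k(z_0,\dots,z_{I-1})=\sum_{h=1}^{I}\tilde{\mathbb E}\,\big[\pi^k(z_{h-1})-\pi^k(z_h)\big]_{T_h}.$$

Let $\rho^k(p)$ be the average of $A^k$ when the $z_h$ are drawn independently from $\varphi_h(p)$. It can be computed term by term. Let $\bar\rho^k(p)$ be the same average with $z_0=p$. By Lemma 3(a),

$$|\rho^k(p)-\bar\rho^k(p)|\le2\delta T_0\le82\ell.\tag{12}$$

The main step is to show that, for adjacent $p,p'$,

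$$\big|\bar\rho^k(p')-\bar\rho^k(p)-\tilde{\mathbb E}[\pi^k(p')-\pi^k(p)]\big|\le\eta.\tag{13}$$

Take $z_0=p$. For $1\le h<I$, take any $z_h$ in the support of $\varphi_h(p)$ or $\varphi_h(p')$. Then $d_h(z_h,p)\le\delta T_h+1\le2\delta T_h$. By Markov's inequality, the event

$$E_h=\{D(z_h,p)>T_h/2\}$$

has probability at most $16\delta^2$. The events $E_0$ and $E_I$ have probability zero.

Replace one point $z_h$, with $1\le h<I$, by $p$. Only two terms of $A^k$ are affected. Outside $E_{h-1}\cup E_h\cup E_{h+1}$, neither term is truncated before or after the replacement, so their sum is unchanged. In every case the sum changes by at most $4\min\{D(z_h,p),2T_h\}$. By the Cauchy–Schwarz inequality, $A^k$ changes by at most

$$4\cdot2\delta T_h\cdot\sqrt{48\delta^2}\le56\,\delta^2T_h .$$

As $z_h$ varies, $A^k$ thus stays within $56\delta^2T_h$ of a value that does not depend on $z_h$. By Lemma 3(b), changing the law of $z_h$ from $\varphi_h(p)$ to $\varphi_h(p')$ changes the average by $O(\ell^2\delta)$. Make this change for each $h$ in turn.

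It remains to change $z_0$ from $p$ to $p'$. Outside $E_1$, the first term changes by exactly $\pi^k(p')-\pi^k(p)$. On $E_1$, its change differs from this by at most one. The total error is $O(\ell^3\delta)+16\delta^2$, which is at most $\eta$ for small $c_0$. This proves (13).

Sum (13) along the chain of $a=(i,j)$, and apply (12) at its two ends:

$$\big|\rho^k(\hat a)-\rho^k(i)-\tilde{\mathbb E}[\pi^k(\hat a)-\pi^k(i)]\big|\le\eta t_a+164\ell\le\varepsilon s_a-1.$$

The last step uses $\eta t_a\le\varepsilon s_a/2$ and $\varepsilon s_a\ge M\ge330\ell$.

Place a booth on $a$ if $\varphi_h(\hat a)\ne\varphi_h(j)$ for some $h$, and there set $\beta^k_a=\nabla\rho^k_a-s_a$. On every other arc, $\rho^k(j)=\rho^k(\hat a)$ for all classes simultaneously. The last display and condition 3 of LIFT then give (1) with zero prices. Hence the prices are $\varepsilon$-valid.

By Lemmas 1 and 3(c), the expected number of booths is at most

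$$(\ell/\delta)^{O(1)}(1+\kappa)\,\mathrm{OPT}+32m\ell^2/Q .$$

The last term is below one, and the theorem follows. □

### 5.2 Nonnegative tolls for one origin

Part (c) of Theorem 3 shows that rounding creates only a small total subsidy, which can be discarded.

*Proof of Theorem 2* Solve LIFT$^+$ and put $\eta=\varepsilon/(100\kappa)$. Apply Theorem 3, with range $3L$, to the variables $\pi(p)+c$ for $p\in\mathcal P$ and integers $0\le c\le2L$. Draw $c$ uniformly from $\{0,\dots,L-1\}$, and set $F(p)=\Phi(\pi(p)+c)$.

For $a=(i,j)$, let $X_a=F(\hat a)-F(i)$. Parts (b) and (c) of Theorem 3, together with $\eta s_a\ge1$, give

$$|X_a|\le2t_a\le4\kappa s_a,\qquad \mathbb EX_a\le\lceil s_a\rceil+\eta t_a\le(1+3\kappa\eta)s_a .$$

Suppose $a$ is used, and let $t=\lfloor s_a\rfloor$. Then $\pi(\hat a)$ is surely within one of $\pi(i)+t$, so

$$X_a\ge\Phi(\pi(i)+c+t)-\Phi(\pi(i)+c)-2 .$$

The average over $c$ of the difference on the right telescopes. By Theorem 3(a), it equals

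$$\frac1L\sum_{n=0}^{t-1}\big(\Phi(\pi(i)+L+n)-\Phi(\pi(i)+n)\big)\ge(1-8\eta)t .$$

Thus $\mathbb EX_a\ge(1-11\eta)s_a$ on used arcs.

Let $\bar F$ be the average of $N=\lceil32\eta^{-2}\ln(20m)\rceil$ independent copies of $F$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,

$$
\begin{aligned}
\bar F(\hat a)-\bar F(i)&\le(1+4\kappa\eta)s_a&&\text{on all arcs},\\
\bar F(\hat a)-\bar F(i)&\ge(1-12\kappa\eta)s_a&&\text{on all used arcs}.
\end{aligned}\tag{14}
$$

Put $\rho=\bar F/(1+4\kappa\eta)$ and $\beta_a=(\nabla\rho_a-s_a)^+$. Under (14), arc $a$ has a booth only if $F(\hat a)\ne F(j)$ in some copy. By Theorem 3(d) and Lemma 1, the expected number of such arcs is at most

$$N\cdot O(\ell^{12}/\eta^5)(1+\kappa)\,\mathrm{OPT}^++4Nm/Q,$$

and the last term is below one. With probability at least $0.9$, their number is at most ten times this bound.

Let $e_a=(\bar F(\hat a)-\bar F(j))^+$. On used arcs, $\pi(j)\ge\pi(\hat a)$ surely. Theorem 3(c) and (2) therefore give $\mathbb E\sum_a\bar v_ae_a\le2\kappa\eta S$. With probability at least $0.9$, this sum is at most $20\kappa\eta S$.

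Finally, $s+\beta\ge\nabla\rho$, and $(\nabla\rho)^Tv$ is the same for all feasible flows $v$. When all three events occur,

$$\operatorname{gap}(\beta)\le\sum_a\bar v_a(s_a-\nabla\rho_a)^+\le\sum_a\bar v_a(16\kappa\eta s_a+e_a)\le36\kappa\eta S\le\varepsilon S .$$

They occur together with probability at least $0.7$. □

### 5.3 Length-bounded multicut

**Corollary 1** *Consider an undirected graph with $m$ edges, nonnegative rational lengths, pairs of distinct terminals, and a bound $\Theta>0$. Let $c^*$ be the fewest edges whose deletion puts every pair at distance at least $\Theta$. A randomized algorithm, running in time quasi-polynomial in $m/\varepsilon$, finds edges whose deletion puts every pair at distance at least $(1-\varepsilon)\Theta$. Their expected number is at most $(\log(2m)/\varepsilon)^{O(1)}c^*$.*

*Proof* Replace each length $y$ by $\min\{\Theta,\,y+\varepsilon\Theta/m\}$, which keeps an optimal deletion set feasible. Turn each edge into two opposite arcs. For each terminal pair, add $m$ parallel two-way links of time $\Theta$, and create a class that uses all their forward arcs. This network has $\kappa=1$ and $W\le m/\varepsilon$.

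For each class, take distances from its origin after the optimal deletion, truncated at $\Theta$. These potentials show that $\mathrm{OPT}\le2c^*$.

Apply Theorem 1. If it returns at least $m$ booths, delete all edges. Otherwise, delete the original edges that carry a booth. Each class then has a used arc without a booth. By (1), every remaining path between its terminals has modified length at least $\Theta(1-\varepsilon)/(1+\varepsilon)$, and hence original length at least $(1-3\varepsilon)\Theta$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

## 6 Conclusions

On reversible networks, a small tolerance in the equilibrium conditions allows toll booths to be located within a polylogarithmic factor of the minimum. With origin-dependent charges and credits, this holds for any number of OD-pairs. With nonnegative tolls, it holds for one origin, relative to schemes of bounded revenue. In both cases, the value of the lifted relaxation divided by $1+\kappa$ is a computable lower bound that certifies the solution.

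The algorithms are not practical as they stand, since the running time is quasi-polynomial and the exponents are large. The results also do not settle the original formulation of [2,9], which asks for exact equilibrium under one nonnegative toll vector for many origins. Reversibility is needed because the near parts in Sect. 4 have negative slopes, so downward jumps of a potential must be charged to booths as well as upward ones. Removing that assumption for one origin, and reducing the running time to a polynomial, are natural next questions.

## Appendix

The following property of exponential shifts is taken from Miller et al. [12].

**Lemma 4** *Let $c_z$ be finitely many real numbers, and let $\xi_z$ be independent exponential variables of mean $b$. Let $C$ be the set of indices for which $c_z-\xi_z$ is within $t$ of the minimum. Then $\mathbb P[|C|>n]\le(1-e^{-t/b})^n$ for every integer $n\ge0$. In particular, $\mathbb E|C|\le e^{t/b}$.*

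*Proof* Assume there are more than $n$ indices. Condition on which $n$ indices give the smallest values, and on all the other values. Let $y$ be the least of those other values. The $n$ smallest values are then independent, each conditioned only on being below $y$. By memorylessness, each is below $y-t$ with probability at least $e^{-t/b}$. If $|C|>n$, none of them is. Summing the resulting bound over $n$ gives the expectation. □
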